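# On the Label Noise that the Evolution of Monotone Conjunctions Can Withstand

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos (2021) gave two versions of the (1+1) evolutionary algorithm (EA) that evolve monotone conjunctions under Bernoulli$(p)^n$ distributions. One is told $p$, and the other has a *uniform setup* for a range of values of $p$. We ask what knowing $p$ is worth when the ideal behavior is only close to a conjunction. Suppose that $p$ is known to lie in $[\alpha,\beta]$, and let $\kappa=\ln\alpha/\ln\beta\ge1$. Among efficient mechanisms whose hypotheses are monotone conjunctions and whose tolerance is fixed, we determine the largest rate of adversarial label noise under which error $\varepsilon$ can be reached. It is $\Theta(\varepsilon)$ when $\beta-\alpha$ is below a small multiple of $\varepsilon/\ln(1/\varepsilon)$. It drops to $\Theta(\varepsilon^{1+\kappa})$ once $\beta-\alpha$ exceeds a large multiple of the same quantity. In the second regime the (1+1) EA is optimal. The lower bound is unconditional and allows arbitrary representations and mutators.

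## 1. Introduction

In the *evolvability* framework of Valiant (2009), a hypothesis is improved by mutation and selection, and the only feedback is its aggregate agreement with an ideal behavior. Mechanisms of this kind are called *ecorithms*. Monotone conjunctions were the first class shown to be evolvable. Diochnos (2021) proved that they are evolved by the (1+1) EA, provided that hypotheses longer than a *frontier* $q$ are discarded. That result concerns the distributions $\mathcal B_{n,p}$, under which each of $n$ variables is independently true with probability $p$, for $p\in(0,1/3]\cup\{1/2\}$. A variant with a uniform setup fixes its parameters without looking at $p$, and appears to pay for this only with a larger sample.

**Importance of the Problem and Motivation.** These analyses assume that the ideal behavior is exactly a conjunction. They account for sampling error, which more data removes. An ideal behavior with a few genuine exceptions is a different matter, since more data only makes the exceptions easier to see. How many exceptions can evolution withstand? Does the answer depend on whether the mechanism was built for the particular $p$ that it faces?

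**Brief Overview of Contributions.** We answer both questions up to constant factors. With noise rate $\gamma$, a mechanism that knows $p$ can reach error $O(\gamma)$. A very small uncertainty about $p$ already forces error $\Omega(\sqrt\gamma)$, and a wider range forces a higher root, which we identify.

### 1.1 Models Related to Our Work

#### 1.1.1 Adversarial Label Noise

We use the noise model of agnostic learning (Kearns, Schapire, & Sellie, 1994). An *instance with noise $\gamma$* consists of a value $p$, a monotone conjunction $c$ called the *target*, and an arbitrary *ideal behavior* $g:\{0,1\}^n\to\{0,1\}$ with $\Pr[g\ne c]\le\gamma$ under $\mathcal B_{n,p}$. The *error* of a hypothesis $h$ is $\Pr[h\ne g]$, and its *performance* is $\Pr[h=g]$. Using correlation as the performance would only rescale parameters by 2.

#### 1.1.2 Evolvability and Ecorithms

**Definition 1** (Ecorithm). *An ecorithm consists of a set $R$ of representations, each computing a monotone conjunction, a tolerance $t>0$, and a randomized mutator. Given $r\in R$, the mutator produces a neighborhood that contains $r$, with a positive weight on each member. The performance of every neighbor is estimated. A neighbor is beneficial if its estimate exceeds that of $r$ by more than $t$, deleterious if it falls short by more than $t$, and neutral otherwise. The next generation is drawn, in proportion to the weights, from the beneficial neighbors if there are any, and from the neutral ones if there are none.*

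Thus our ecorithms are *proper* and have a *fixed tolerance*, like both algorithms of Diochnos (2021). A representation may carry any amount of information besides the conjunction that it computes. An ecorithm may depend on $n,\varepsilon,\alpha,\beta$ and a confidence parameter $\delta\le1/2$, but not on the instance.

**Definition 2** (Withstanding Noise). *An ecorithm withstands noise $\gamma$ on $[\alpha,\beta]$, with $T\ge1$ generations and precision $\epsilon_s>0$, if the following holds. For every instance with noise $\gamma$ and $p\in[\alpha,\beta]$, every initial representation, and any estimates that are within $\epsilon_s$ of the true performances, generation $T$ has error at most $\varepsilon$ with probability at least $1-\delta$.*

The *cost* $N$ is $T$ times the largest size of a neighborhood. By Hoeffding's bound, $O(\epsilon_s^{-2}\ln(N/\delta))$ examples per estimate give the required precision, with an additional failure probability $\delta$. An ecorithm is *efficient* if $t\le\varepsilon^{\Omega(1)}$ and if $N$, $1/t$, $1/\epsilon_s$, the ratios of the weights and the running time of the mutator are polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

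### 1.2 Related Work

Valiant's swapping algorithm for the uniform distribution was studied further by Diochnos and Turán (2009), and extended to $\mathcal B_{n,p}$ by Diochnos (2016). Alchirch, Diochnos, and Papakonstantinopoulou (2022) ran experiments outside the regimes with proved convergence. The closest robustness result is due to Kanade, Valiant, and Vaughan (2010). They show that under the uniform distribution the swapping algorithm resists a drift of the target of order $\varepsilon^2$ per generation. The reason is that the drift is smaller than the gain of a beneficial mutation, and our analysis of the (1+1) EA absorbs noise in the same way.

Feldman (2008) proved that evolvability is equivalent to learning with correlational statistical queries (CSQs). He also showed that fixing the tolerance does not change which classes are evolvable (Feldman, 2008, 2009). These results use randomized hypotheses that are not conjunctions. The lower bound of Feldman (2011) for conjunctions concerns arbitrary distributions and holds for all CSQ algorithms. Our lower bound has a different source, namely that selection forbids losses in performance. In this respect it resembles the elitist black-box bounds of Doerr and Lengler (2017).

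### 1.3 Contributions

Throughout, $\lambda\in(0,1/2)$ is an arbitrary constant, $\lambda\le\alpha\le\beta\le1-\lambda$, and
$$\kappa=\frac{\ln\alpha}{\ln\beta}.$$
Hidden constants depend on $\lambda$. In lower bounds they also depend on the degrees of the polynomials that bound the resources.

**Theorem 1** (Informal Version of Theorems 3 and 4). *The (1+1) EA with a uniform setup withstands noise $\Theta(\varepsilon^{1+\kappa})$ on $[\alpha,\beta]$. If $\beta-\alpha$ is at least a large multiple of $\varepsilon/\ln(1/\varepsilon)$, then no efficient ecorithm does better by more than a constant factor.*

Our first contribution is this exact rate. For a fixed interval with $\alpha<\beta$, lowering the exponent $1+\kappa$ by any constant costs $n^{\Omega(\ln(1/\varepsilon))}$. Up to the constant in the exponent, this is the cost of trying every short conjunction.

**Theorem 2** (Informal Version of Theorem 5). *If $\beta-\alpha$ is at most a small multiple of $\varepsilon/\ln(1/\varepsilon)$, then an efficient ecorithm withstands noise $\Theta(\varepsilon)$, which is optimal.*

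Our second contribution is the resulting discontinuity. Near the critical width we have $\varepsilon^{1+\kappa}=\Theta(\varepsilon^2)$. Hence a constant factor in the uncertainty about $p$ changes the admissible noise from order $\varepsilon$ to order $\varepsilon^2$.

Third, we settle the tolerance that a uniform setup needs even without noise. Diochnos (2021, Theorem 8) treats $p\in[\alpha,1/3-4\alpha/9]\cup\{1/3,1/2\}$, for which $\kappa=\log_2(1/\alpha)$. That result uses tolerance $\Theta(\varepsilon^{2\lceil\kappa\rceil})$ and $\widetilde O(n^2\delta^{-1}\varepsilon^{-4\lceil\kappa\rceil})$ examples, where $\widetilde O$ hides logarithmic factors. We cover all of $[\alpha,1/2]$ with tolerance $\Theta(\varepsilon^{1+\kappa})$ and $\widetilde O(n^2\varepsilon^{-2-2\kappa})$ examples, and we show that this tolerance is optimal.

## 2. Preliminaries

We identify a monotone conjunction with its set of variables. The variables of $c$ are *good* and the others are *bad*. For a representation $r$, we write $|r|$ for the size of the conjunction that it computes. Let
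$$F_g(h)=2\Pr[h=g=1]-p^{|h|}.\tag{1}$$
The performance of $h$ is $\Pr[g=0]+F_g(h)$, so selection depends only on differences of $F_g$. With $u=|c\setminus h|$ we have
$$F_c(h)=2p^{|h\cup c|}-p^{|h|}=p^{|h|}(2p^u-1).\tag{2}$$
Replacing $c$ by $g$ changes a value of $F$ by at most $2\gamma$. It changes a performance by at most $\gamma$, so it also changes a difference of two values of $F$ by at most $2\gamma$. The loss caused by deleting a variable $x\in h$ is
$$F_g(h)-F_g(h\setminus\{x\})=p^{|h|-1}(1-p)\Big(1-2\Pr\big[g=1\mid h\setminus\{x\}=1,\ x=0\big]\Big).\tag{3}$$

We fix two parameters for the whole paper:
$$\sigma=\lambda\varepsilon/16,\qquad D=\text{the least integer with }(1-\lambda)^D\le\lambda/8 .$$
A target is *short* if $p^{|c|}\ge\sigma$, and *long* otherwise.

**Proposition 1** (Hoeffding, 1963). *The average of $s$ independent random variables in $[0,1]$ exceeds its expectation by $z$ or more with probability at most $e^{-2sz^2}$.*

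### 2.1 The Algorithm

Algorithm 1 is the mutator of Diochnos (2021), with new values for the frontier and the tolerance:
$$q=\lceil\log_{1/\beta}(1/\sigma)\rceil,\qquad \Delta=\lambda\sigma\alpha^q,\qquad t=\tfrac14(\lambda/8)^{D+1}\Delta .\tag{4}$$
Since $\alpha^q=(\beta^q)^\kappa=\Theta(\varepsilon^\kappa)$, we have $t=\Theta(\varepsilon^{1+\kappa})$.

**Algorithm 1:** One generation of the (1+1) EA, for a conjunction $h$ with $|h|\le q$.

```
1  obtain h' by flipping the membership of each variable in h
   independently with probability 1/n
2  if |h'| > q, or h' is deleterious, return h
3  if h' is beneficial, return h'
4  return h or h' with equal probability
```

## 3. Foundations

**Lemma 1** (Distinct Conjunctions). *If $h\neq c$, then $\Pr[h\ne c]\ge\lambda p^{|c|}$.*

*Proof.* If $h$ has a bad variable, then $\Pr[c=1,h=0]\ge p^{|c|}(1-p)$. Otherwise $h\subsetneq c$, and $\Pr[h=1,c=0]\ge p^{|c|-1}(1-p)$. □

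**Lemma 2** (Long Targets). *Let $c$ be long, $\gamma\le\sigma$ and $t+2\epsilon_s<4\sigma$. Let $s_0$ be the least integer with $p^{s_0}\le\varepsilon/2$. Every $h$ with $|h|\ge s_0$ has error at most $\varepsilon$. If $|h'|<\min\{|h|,s_0\}$, then a mutation from $h$ to $h'$ is deleterious, and a mutation from $h'$ to $h$ is beneficial.*

*Proof.* We have $\Pr[g=1]\le2\sigma$, so the error of $h$ is at most $p^{|h|}+2\sigma$. This gives the first claim. For the second, (1) gives
$$F_g(h)-F_g(h')\ge p^{|h'|}(1-p)-4\sigma>\lambda\varepsilon/2-4\sigma=4\sigma.\qquad\square$$

A *geometric set* is a set of the form $\{x+\zeta z^b:b=0,1,2,\dots\}$, with $x,\zeta$ real and $z\in[\lambda,1-\lambda]$. A single point is a geometric set. The next lemma is used both for the (1+1) EA and for the lower bound.

**Lemma 3** (Gaps). *Given $j$ geometric sets, every open interval of length $\ell$ contains an open interval of length $(\lambda/8)^j\ell$ that meets none of them.*

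*Proof.* By induction it suffices to treat $j=1$. After a translation and a reflection, $x=0$ and $\zeta\ge0$. Let the interval be $(y-\ell,y)$. If $y\le\ell/2$, its lower half is negative and avoids the set.

Otherwise its top quarter lies above $\ell/4$. If this quarter contains at most one point of the set, it has a free subinterval of length $\ell/8$. If it contains more, then it contains two consecutive points, and these are at least $(1-z)\ell/4\ge\lambda\ell/4$ apart. □

## 4. Analysis of the (1+1) Evolutionary Algorithm

Neutral mutations can lose performance, and many of them may occur between two beneficial ones. As Diochnos (2021) does, we control this with fitness levels. We obtain the levels from gaps in the set of fitness values, without describing them explicitly. In this section $q$, $\Delta$ and $t$ are given by (4).

### 4.1 Fitness Levels

Let $c$ be short and $k=|c|$. Since $\beta^k\ge p^k\ge\sigma$, we have $k\le q$.

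**Lemma 4** (Improving Mutations). *For every $h\ne c$ with $|h|\le q$ there is an $h'$ with $|h'|\le q$ and $F_c(h')\ge F_c(h)+\Delta$. It differs from $h$ in at most two variables, and in only one if $|h|<q$.*

*Proof.* We use (2). If $c\subsetneq h$, deleting a bad variable gains $p^{|h|-1}(1-p)$. If a good variable is missing and $|h|<q$, adding it gains $p^{|h|}(1-p)$. If a good variable is missing and $|h|=q$, then $h$ has a bad variable, and swapping the two gains $2p^{|h\cup c|-1}(1-p)$. Each gain is at least $\lambda p^{q+k}\ge\Delta$. □

**Lemma 5** (Gaps in the Landscape). *Every open interval $I$ of length $\Delta$ contains an open interval of length $4t$ that contains no value $F_c(h)$ with $|h|\le q$.*

*Proof.* Consider the pairs $(b,u)$ with $0\le b\le q$, $0\le u\le k$ and $p^b(2p^u-1)\in I$. We may assume that there is at least one. For a fixed $b$, different choices of $u$ give values at least $2\lambda p^{q+k}\ge2\Delta$ apart. So each $b$ occurs in at most one pair.

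Let $b^*$ be the largest $b$ that occurs. Every pair satisfies
$$p^b\,|2p^u-1|\le p^{b^*}+\Delta\le2p^{b^*}.$$
If $b\le b^*-D$, it follows that $|2p^u-1|\le\lambda/4$. At most one $u$ has this property. Indeed, if $u$ has it and $u'>u$, then $2p^u-2p^{u'}\ge\frac34\lambda>\lambda/2$.

Hence the pairs with $b\le b^*-D$ give values in a single geometric set, and there are at most $D$ other pairs. Apply Lemma 3 with $j=D+1$. □

Sort the values $F_c(h)$ with $|h|\le q$, and cut the list wherever two consecutive values differ by at least $4t$. This divides the hypotheses into *levels*. Applying Lemma 5 to $(F_c(h),F_c(h)+\Delta)$ shows that the mutation of Lemma 4 always leads to a higher level. In particular, the top level consists of $c$ alone.

### 4.2 Convergence and Complexity

**Theorem 3** (Evolution with a Uniform Setup). *Let $n\ge2$ and $0<\varepsilon<1$. Algorithm 1 withstands noise $t/2=\Theta(\varepsilon^{1+\kappa})$ on $[\alpha,\beta]$, with precision $t/2$ and $O(n^2q\ln(1/\delta))$ generations. The total sample size is $\widetilde O(n^2\varepsilon^{-2-2\kappa})$.*

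*Proof.* A prescribed mutation of one variable has probability at least $1/(en)$. A prescribed mutation of two variables has probability at least $1/(en^2)$.

**Case of a long target.** Lemma 2 applies, and $s_0\le\min\{q,n\}$. The quantity $\min\{|h|,s_0\}$ never decreases. While it is below $s_0$, it increases with probability at least $1/(en)$ in each generation. So within an expected $enq$ generations the error becomes at most $\varepsilon$, and it remains so.

**Case of a short target.** An estimated difference in performance is within $2\epsilon_s+2\gamma\le2t$ of the corresponding difference of $F_c$. Therefore every mutation to a lower level is deleterious, and every mutation to a higher level is beneficial.

By (2) there are at most $(q+1)(n+1)$ levels, and at most $q+1$ of them contain a hypothesis of size $q$. Below the top, each of the latter is left within an expected $en^2$ generations, and each of the others within $en$. So $c$ is reached within an expected $O(n^2q)$ generations and is never left. Its error is at most $\gamma\le\varepsilon$.

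Both bounds hold from every starting point. By Markov's inequality, each successive block of $O(n^2q)$ generations succeeds with probability at least $1/2$, so $\lceil\log_2(1/\delta)\rceil$ blocks suffice. The sample size follows from Proposition 1. □

## 5. Limits of a Uniform Setup

**Theorem 4** (Optimality of the Exponent). *For every $d\ge1$ there are $a,C,\varepsilon_0>0$, depending only on $\lambda$ and $d$, with the following property. Let $\varepsilon\le\varepsilon_0$, $n\ge1/\varepsilon$, $C\le A\le\varepsilon^{-1/2}$ and $\beta-\alpha\ge A\varepsilon/\ln(1/\varepsilon)$. Consider an ecorithm with tolerance $n^{-d}\le t\le\varepsilon^{1/d}$ and cost $N\le n^{a\ln A}$.*

1. *If it withstands noise $0$ on $[\alpha,\beta]$, then $t\le A\varepsilon^{1+\kappa}$.*
2. *It does not withstand noise $A\varepsilon^{1+\kappa}$ on $[\alpha,\beta]$.*

A large constant $A$ covers any given polynomial cost. Taking $A$ to be a small power of $1/\varepsilon$ gives the bound $n^{\Omega(\ln(1/\varepsilon))}$ stated in Section 1.3.

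The proof starts the evolution at a longest available hypothesis. If the tolerance is coarse, the effect of a good variable is invisible from there. The only exception is a tolerance that nearly equals the loss caused by some change of size, and we exclude this by moving $p$ slightly. If the tolerance is fine, a little noise turns the starting point into a trap.

Definition 2 allows exact estimates, so it would suffice to treat those. The proof works for any estimates within $\varepsilon t$ of the truth, and so also for any sufficiently large sample.

Let $K\ge1$ be a large constant, and put
$$\mu=A\varepsilon/K,\qquad m=\lfloor\log_{1/\lambda}(\mu/(8\varepsilon))\rfloor-2,\qquad a=1/(8\ln(1/\lambda)).$$
After $K$ is fixed, we choose $C>1$ so that $m+1\ge\frac12\log_{1/\lambda}A$ for all $A\ge C$. Then $m\ge0$ and
$$32\varepsilon\le8\varepsilon\lambda^{-m-2}\le\mu\le\sqrt\varepsilon,\qquad N\le n^{(m+1)/4}.$$
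In this section $\varepsilon$ is sufficiently small, $o(1)$ refers to $\varepsilon\to0$, and hidden constants do not depend on $K$ or $A$.

### 5.1 Runs that Learn Nothing

Fix $p\in[\alpha,\beta]$. Let $k=k(p)$ be the largest integer with $\lambda p^k>2\varepsilon$, so that $p^k\le2\varepsilon/\lambda^2$. We use targets of size $k$. By Lemma 1, if the noise is at most $\varepsilon$, then $c$ is the only monotone conjunction with error at most $\varepsilon$.

Let $\Lambda$ be the least integer with $(1-\lambda)^\Lambda\le\varepsilon t$. Then $k<\Lambda=O(\ln n)$. Call $h$, or a representation that computes it, *revealing* if $|h|\le\Lambda$ and $|h\cap c|>m$. If $h$ is not revealing, then
$$0\le2\Pr[h=c=1]\le\frac\mu2\max\{t,p^{|h|}\}.\tag{5}$$
Indeed, if $|h|>\Lambda$, the probability is at most $\varepsilon t$. If $|h\cap c|\le m$, it is at most $p^{|h|}p^{k-m}$, and $p^{k-m}\le2\varepsilon\lambda^{-m-2}\le\mu/4$. The last inequality also shows that $k>m$, so $c$ itself is revealing.

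**Lemma 6** (Blind Runs). *Suppose that each target $c$ of size $k$ is given an ideal behavior with noise at most $\varepsilon$. Let $R_0\subseteq R$ be nonempty. Let each pair $(r,r')\in R_0\times R$ be labeled beneficial, neutral or deleterious, with $(r,r)$ neutral. Suppose that $R_0$ and the labels do not depend on $c$, and that:*

1. *$r'\in R_0$ whenever $(r,r')$ is not labeled deleterious;*
2. *the label agrees with the actual classification whenever neither $r$ nor $r'$ is revealing.*

*Then, for some $c$, the ecorithm started in $R_0$ succeeds with probability less than $1/2$.*

*Proof.* Fix a start in $R_0$, and draw $c$ uniformly among the sets of $k$ variables. A fixed $h$ is revealing with probability at most
$$\Lambda^{m+1}(k/n)^{m+1}\le n^{-(m+1)/2}.$$
Run the ecorithm with the labels in place of the estimates. This run stays in $R_0$, is independent of $c$, and evaluates at most $N$ representations. Except with probability $Nn^{-(m+1)/2}\le n^{-1/4}<1/2$, none of them is revealing. In that event the actual run with the same random choices is identical to it, and never reaches $c$. □

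### 5.2 Coarse Tolerances

**Lemma 7** (Detuning). *There is a $p=\alpha e^x\in[\alpha,\beta]$, with $x=O(\mu/\ln(1/\varepsilon))$, such that*
$$|p^i-p^j-t|\ge\mu\max\{t,p^i\}\qquad\text{for all integers }0\le i<j.\tag{6}$$

*Proof.* Let $i_0=\lfloor\log_{1/\alpha}(1/t)\rfloor$, which is $\Omega(\ln(1/\varepsilon))$. Put $\rho=(\lambda/8)^{2D+1}$, $M=e\lambda^{-D-1}$ and $y=8M\mu/\rho\le1$.

The numbers $\alpha^i-\alpha^j$ with $|i-i_0|\le D$ and $j>i$ lie in $2D+1$ geometric sets. The interval $(te^{-y},t)$ has length at least $ty/2$. By Lemma 3 it contains a point $t'$ at distance at least $\rho ty/4$ from all these numbers.

Define $x\in(0,y/i_0)$ by $t'=te^{-i_0x}$, and let $p=\alpha e^x$. Then $p-\alpha=O(A\varepsilon/(K\ln(1/\varepsilon)))$, so $p\le\beta$ if $K$ is large. Moreover, $t\le p^{i_0}\le et/\lambda$.

**Case $i>i_0+D$.** Here $p^i\le et/8<t/2$, so the left side of (6) is at least $t/2$.

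**Case $i<i_0-D$.** Here $p^i\ge8t/\lambda$, so $p^i-p^j-t\ge\lambda p^i/2$.

**Case $|i-i_0|\le D$.** Here $\max\{t,p^i\}\le Mt$. With $\ell=j-i$, the derivative of $\ln(z^i-z^j)$ with respect to $\ln z$ is $i-\ell z^\ell/(1-z^\ell)$. Since $1-z^\ell\ge(1-z)\ell z^{\ell-1}$, this derivative is within $D+1/\lambda$ of $i_0$ for $z\in[\alpha,p]$. Hence $p^i-p^j$ differs from $e^{i_0x}(\alpha^i-\alpha^j)$ by $O(xt)=O(ty/i_0)$. As $i_0\to\infty$, we obtain
$$|p^i-p^j-t|\ \ge\ e^{i_0x}\,|\alpha^i-\alpha^j-t'|-O(ty/i_0)\ \ge\ \rho ty/8=\mu Mt.\qquad\square$$

From now on let $L=\max_{r\in R}|r|$.

**Lemma 8** (A Coarse Tolerance Fails without Noise). *If $p$ satisfies (6) and $t\ge\mu p^L$, then the ecorithm does not withstand noise $0$.*

*Proof.* We apply Lemma 6 with $g=c$ and the nonempty set $R_0=\{r:\mu p^{|r|}\le t\}$. Label $(r,r')$ as if the gain in performance were $p^{|r|}-p^{|r'|}$.

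If $|r'|\ge|r|$, then $r'\in R_0$. If $|r'|<|r|$ and the label is not deleterious, then $\lambda p^{|r'|}\le t$, so again $r'\in R_0$. This is the first condition.

For the second, suppose that neither representation is revealing, and let $i=\min\{|r|,|r'|\}$. By (1) and (5), the estimated gain differs from $p^{|r|}-p^{|r'|}$ by at most
$$\tfrac\mu2\max\{t,p^i\}+2\varepsilon t<\mu\max\{t,p^i\}.$$
If the sizes differ, (6) shows that this cannot carry the gain across $t$ or $-t$. If the sizes are equal, the estimated gain has absolute value below $\mu\max\{t,p^{|r|}\}\le t$. The mutation is then neutral, as labeled. □

### 5.3 Fine Tolerances

**Lemma 9** (A Fine Tolerance Fails with Noise). *Let $p\in[\alpha,\beta]$ satisfy $t<\mu p^L$, and suppose that $\gamma=16\mu p^L/\lambda$ is at most $\varepsilon$. Then the ecorithm does not withstand noise $\gamma$.*

*Proof.* Since $p^L>t$, we have $L=O(\ln n)$. Let $h_0$ be a conjunction of size $L$ computed by some representation. Choose an integer $\ell=O(\ln n)$ such that $\theta=2^{-\ell}$ lies in $[4\mu/\lambda,8\mu/\lambda)$. Take $\ell$ disjoint blocks of $\lfloor\sqrt n\rfloor$ variables outside $h_0$. Let $Z$ be the event that $h_0=1$ and every block has an even number of true variables.

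Let $|h|\le L$ and condition on $h=h_0=1$. The blocks remain independent, and each has at least $\sqrt n/2$ free variables. So each is even with probability within $(1-2\lambda)^{\sqrt n/2}$ of $1/2$. Hence, uniformly in $h$,
$$\Pr[h=1\text{ and }Z]=(1+o(1))\,\theta\,p^{|h\cup h_0|}.$$

Give the target $c$ the ideal behavior $g=c\vee\mathbf 1_Z$. Its noise is at most $\Pr[Z]\le2\theta p^L\le\gamma$. By (1),
$$F_g(h_0)\ge-p^L+(2-o(1))\,\theta p^L.$$
Now let $h\ne h_0$ be a non-revealing conjunction with $|h|\le L$. Since $p^{|h|}>t$, (5) gives
$$F_g(h)\le-p^{|h|}+\tfrac\mu2p^{|h|}+(2+o(1))\,\theta p^{|h\cup h_0|}.$$
If $|h|=L$, then $|h\cup h_0|\ge L+1$, and so $F_g(h_0)-F_g(h)\ge(\theta\lambda-\mu/2)p^L\ge3\mu p^L$. If $|h|<L$, then $F_g(h)\le-(1-o(1))p^{L-1}$, and the difference is at least $(\lambda-o(1))p^L\ge3\mu p^L$. In both cases it exceeds $3t$, so a mutation from $h_0$ to $h$ is deleterious.

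Let $R_0$ be the set of representations that compute $h_0$. Label mutations within $R_0$ neutral, and all others deleterious. Lemma 6 applies. □

### 5.4 Proof of Theorem 4

We may assume that the ecorithm withstands noise $0$, since otherwise both claims hold. It then succeeds at $\beta$, so it can represent the targets of size $k(\beta)$. Hence $L\ge k(\beta)$.

Take $p=\alpha e^x$ from Lemma 7. Since $x\,k(\beta)=O(\mu)$,
$$p^L\le e^{x\,k(\beta)}\big(\beta^{k(\beta)}\big)^{\kappa}=O(\varepsilon^\kappa).$$
For a large enough $K$, it follows that $16\mu p^L/\lambda\le A\varepsilon^{1+\kappa}\le\varepsilon$. Lemma 8 gives $t<\mu p^L$, which proves the first claim. Lemma 9 then proves the second. □

The proof uses only $\beta$ and one value just above $\alpha$. It therefore also applies, with $\beta=1/2$, to the family $[\alpha,1/3-4\alpha/9]\cup\{1/3,1/2\}$ for every fixed $\alpha<3/13$.

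## 6. A Setup Tuned to the Distribution

When the interval is too short for Lemma 7, the coincidence that the lemma excludes can be put to use. By (3), at a given size, deleting a bad variable loses slightly less than deleting a good one. We place the tolerance between the two losses.

Selection then tests whether positive examples falsify a given variable. This is the test behind the classical algorithms for conjunctions (Valiant, 1984; Kearns, 1998). We record the outcomes in the representation, a device due to Feldman (2008).

### 6.1 The Algorithm

In this section $q$ is the least integer with $\alpha^{q-1}\le\lambda\sigma/4$, and
$$t=\alpha^{q-1}(1-\alpha)(1-\sigma),\qquad Q=q+D,\qquad v=\lceil8\ln(8n)\rceil .$$
With $\tau=\lambda^3\sigma/8$ we have $\tau\le t\le\lambda\sigma/4$. We take $\epsilon_s=\sigma\tau/8$ and $\gamma=\tau/25=\Theta(\varepsilon)$. We assume that $\varepsilon$ is sufficiently small and that $n\ge\ln^4(1/\varepsilon)$.

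Let $w=p^{q-1}(1-p)$, and suppose that $|p-\alpha|\le\lambda\sigma/(8q)$. Then the logarithms of $w$ and $\alpha^{q-1}(1-\alpha)$ differ by at most $\sigma/8$. Consequently,
$$w(1-5\sigma/4)\le t\le w(1-3\sigma/4),\qquad 2\epsilon_s\le w\sigma/4,\qquad p^Q\le w/8.\tag{7}$$

To *propose* a conjunction means to adopt it unless it is deleterious. If it is deleterious, we say that it is *rejected*. The operation `Jump` keeps each variable of the current conjunction with probability $1/2$, and then adds $j$ independent uniformly random variables, where $j$ is uniform in $\{0,\dots,D-1\}$.

**Algorithm 2:** One round of the tuned ecorithm. Rounds are repeated forever.

```
 1  S ← ∅
 2  for i = 1, ..., n
 3      repeat v times
 4          draw distinct y_1, ..., y_{Q-1} uniformly from the variables other than x_i
 5          write h_s for {x_i, y_1, ..., y_{s-1}}
 6          propose h_Q; if it is rejected, propose Jump and end the round
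 7          propose h_{Q-1}, ..., h_q in turn
 8          propose h_q \ {x_i}; if it is rejected, give x_i one vote
 9      if x_i has more than v/2 votes in this round, add x_i to S
10  propose S
```

This program is an ecorithm in the sense of Definition 1. A representation consists of the current conjunction $h$ and a state of the program. The mutator runs the program up to its next proposal $h'$, and offers three neighbors:

- $h'$, with the state recording acceptance, and weight $1$;
- $h$, with the state recording rejection, and weight $n^{-3}$;
- the unchanged representation, with weight $n^{-6}$.

The last two are always neutral. Hence each generation carries out one proposal as described, except with probability at most $2n^{-3}$.

### 6.2 Convergence and Complexity

For a list drawn in line 4, let $J=\{y_1,\dots,y_{q-1}\}$ and $\nu(J)=\Pr[g\ne c\mid J=1,\ x_i=0]$. Call the list *clean* if $\nu(J)\le\sigma/8$.

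**Lemma 10** (Most Lists Are Clean). *For every $i$, a list is clean with probability at least $3/4$.*

*Proof.* Let $j=q-1$ and condition on $x_i=0$. The event $g\ne c$ then has probability at most $\gamma/\lambda\le\sigma/100$. Consider an assignment in which a fraction $z$ of the other $n-1$ variables are true. It satisfies a random $J$ with probability at most $z^j$, and $z^j\le ep^j$ when $z\le p(1+1/j)$. By Proposition 1,
$$\mathbf E\,\nu(J)\le e\sigma/100+p^{-j}e^{-2(n-1)p^2/j^2}.$$
Since $j=O(\ln(1/\varepsilon))$, the last term is $e^{-\Omega(\ln^2(1/\varepsilon))}$. Thus $\mathbf E\,\nu(J)\le\sigma/32$, and Markov's inequality completes the proof. □

**Lemma 11** (The Test). *Let $c$ be short, and suppose that $h_Q$ is accepted in line 6. Then every proposal in line 7 is accepted. If the list is clean, the proposal in line 8 is rejected if and only if $x_i$ is good.*

*Proof.* By (3), each deletion in line 7 loses at most $pw$. By (7), its estimated loss is at most $w(1-\lambda+\sigma/4)\le t$.

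Now consider line 8 with a clean list, and condition on $J=1$ and $x_i=0$. If $x_i$ is good, then $c=0$, so $g=1$ with probability at most $\sigma/8$. The estimated loss is then at least $w(1-\sigma/2)>t$.

If $x_i$ is bad, then $c=1$ with probability $p^{|c\setminus J|}\ge\sigma$, so $g=1$ with probability at least $7\sigma/8$. The estimated loss is then at most $w(1-3\sigma/2)<t$. □

**Lemma 12** (Rejection Happens Only near the Target). *If $h_Q$ is rejected in line 6, then `Jump` produces $c$ with probability at least $\pi=2^{-Q}n^{-D}/D$.*

*Proof.* Let $h$ be the current conjunction. Since $F_g(h_Q)\ge-p^Q$, the rejection and (7) give
$$F_g(h)>t-2\epsilon_s-p^Q>w/2.$$
As $F_g(h)\le p^{|h|}$, we get $|h|<Q$. Also $F_c(h)>w/2-2\gamma>0$, so (2) gives $p^u>1/2$ and hence $u<D$. With probability at least $\pi$, `Jump` keeps exactly $h\cap c$ and adds exactly the $u$ missing variables. □

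**Theorem 5** (Evolution with a Tuned Setup). *There are $a',\varepsilon_0>0$, depending only on $\lambda$, with the following property. Let $\varepsilon\le\varepsilon_0$, $n\ge\ln^4(1/\varepsilon)$ and $\beta-\alpha\le a'\varepsilon/\ln(1/\varepsilon)$. Then Algorithm 2 is an efficient ecorithm, with tolerance $\Theta(\varepsilon)$, that withstands noise $\Theta(\varepsilon)$ on $[\alpha,\beta]$. No ecorithm withstands noise $2\varepsilon$.*

*Proof.* For a small $a'$ we have $\beta-\alpha\le\lambda\sigma/(8q)$, so (7) holds.

Start from any representation, and consider the rest of the current round together with the whole next round. They take $O(n\ln n)$ proposals, and with probability $1-o(1)$ all are carried out as described. Draw the lists of the next round in advance. By Lemma 10 and Proposition 1, except with probability $ne^{-v/8}\le1/8$, more than half of the lists are clean for every $i$. Both events hold with probability at least $1/2$.

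**Case of a long target.** Lemma 2 applies, and $Q\ge s_0$ by (7). Once $h_Q$ has been proposed, the size is at least $s_0$, and it never falls below $s_0$ again.

**Case of a short target.** By Lemma 1, the performance of $c$ exceeds that of every other conjunction by at least $\lambda\sigma-2\gamma>t+2\epsilon_s$. So $c$ is adopted whenever it is proposed, and it is never lost.

If line 6 causes no rejection in the next round, Lemma 11 shows that $S=c$ in line 10. Otherwise `Jump` is called with fresh random choices, and Lemma 12 applies. Thus $c$ is reached within $O(n\ln n)$ generations with probability at least $\pi/2$.

In both cases $O(\pi^{-1}n\ln n\ln(1/\delta))$ generations suffice. This is polynomial, because $D$ is constant and $Q=O(\ln(1/\varepsilon))$.

For the last claim, note that every assignment has probability at most $\varepsilon$. So there is a $g$ whose distance from $c=x_1$ lies in $(\varepsilon,2\varepsilon]$. By Lemma 1, no monotone conjunction has error at most $\varepsilon$ with respect to this $g$. □

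The same construction shows that Theorem 4 needs its assumption of a fixed tolerance.

**Corollary 1.** *Let $\varepsilon$ and $n$ be as in Theorem 5. If the tolerance may depend on the representation, within the range $[\tau,\lambda\sigma/4]$, then noise $\Theta(\varepsilon)$ can be withstood efficiently on all of $[\lambda,1-\lambda]$.*

*Proof.* Before each round, draw $\alpha$ from a grid of spacing $a'\varepsilon/\ln(1/\varepsilon)$ in $[\lambda,1-\lambda]$. Store it by a neutral mutation, and use the corresponding $q$ and $t$. With probability $\Omega(\varepsilon/\ln(1/\varepsilon))$ the choice satisfies (7), and the analysis of that round is unchanged. The arguments that success is never undone used only $t\le\lambda\sigma/4$ and the values of $\epsilon_s$ and $\gamma$, so they hold for every choice. □

## 7. Conclusion

For proper ecorithms with a fixed tolerance, a uniform setup has a price that more data does not remove. The admissible noise falls from $\Theta(\varepsilon)$ to $\Theta(\varepsilon^{1+\kappa})$, and it does so when the uncertainty about $p$ reaches the order of $\varepsilon/\ln(1/\varepsilon)$. Beyond that point, neither memory nor a more elaborate mutator improves on the (1+1) EA by more than a constant factor.

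Our lower bound uses a worst-case initial representation and accurate estimates. It says nothing about mechanisms that may choose their starting point, or that depend on sampling error to escape traps. The tuned ecorithm uses auxiliary memory, and the degree of its running time depends on $\lambda$. Can noise $\Theta(\varepsilon)$ be withstood, for a known $p$, by a mutator that sees only the current conjunction and treats all variables alike?
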